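# Read-Once Formula Evaluation Over a Sample: Competing with the Best Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Sample-Based Boolean Function Evaluation (Sample-BFE) for read-once formulas of fixed depth $d$, with the best fixed test order as the benchmark. For linear threshold gates and arbitrary costs, we find an order within a factor $O(\log^{d-1}n)$ of optimal. In particular, the factor is constant for a linear threshold formula. The exponent is optimal, even for AND/OR gates and unit costs, unless NP has randomized quasi-polynomial algorithms. We then show that adaptivity overcomes this barrier. For AND/OR gates, polynomially bounded costs and any distribution, we learn from samples an exact adaptive strategy whose true expected cost is within $O(\log^\epsilon n)$ of the best order. Learning takes polynomial time for each fixed $\epsilon>0$. In time $n^{\mathrm{poly}(\log\log n)}$ the factor becomes constant.

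## 1 Introduction

Suppose a Boolean hypothesis must be evaluated on new examples, each attribute has a price, and all we know about the correlations among the attributes comes from a sample. Hellerstein, Kletenik and Lin [16] modeled this as the Sample-BFE problem: compute the hypothesis correctly on every input, at least average cost on the sample. For unit costs, they approximated the best non-adaptive strategy within a factor of 56 for k-of-n formulas, and within $O(\log Q)$ for functions with goal value $Q$. They asked whether linear threshold formulas admit a constant factor, and whether the bounds known for independent attributes carry over in general.

For k-of-n formulas, progress on generalized min-sum set cover has since lowered 56 to 4.642 [2], 4.509 [4] and finally 4 [23], which is optimal [12]. Ghuge, Moondra and Singh [13] proved a tight logarithmic bound for certifying a matroid basis. There are also adaptive $O(\log Qm)$-approximations on a sample of size $m$ [14, 19], but these do not bound the cost on new examples. Moreover, $Q$ can be exponential both for linear threshold formulas and for read-once DNF [9].

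We treat read-once formulas, which include linear threshold formulas and the series-parallel systems of sequential testing. With independent attributes and unit costs, the best order for an AND/OR formula of any depth can be approximated within a factor of 8 [15]. Over a sample, the picture is different.

- Each level of depth after the first costs one logarithm. We give an $O(\log^{d-1}n)$-approximation for threshold gates and arbitrary costs (Theorem 1). A conditional lower bound matches the exponent at every fixed depth (Theorem 2). The case $d=1$ answers the question of [16] about linear threshold formulas, for the non-adaptive benchmark.
- For AND/OR formulas of fixed depth with polynomially bounded costs, one can compete with the best order without finding a good order. We learn an adaptive strategy that loses only $O(\log^\epsilon n)$, or a constant in slightly superpolynomial time (Theorem 3). The guarantee holds on the unknown distribution from which the sample was drawn. This is our main result.
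- The restriction on gates in Theorem 3 is needed. With one majority gate, polynomial-time learners lose $\Omega(\log n)$ unless NP $\subseteq$ BPP (Theorem 4).

All our bounds are relative to the best non-adaptive strategy. A learner cannot compete with the best adaptive one, for a standard reason (cf. [6]). Take the OR of $n-s$ single variables and one term on the other $s=\lceil\log^2n\rceil$ variables. Let those $s$ bits be uniform, and let a random table map them to the unique single variable that equals 1. A strategy that knows the table needs $s+1$ tests. A learner with $2^{o(s)}$ examples needs $\Omega(n)$.

## 2 Definitions

Let $N=\{1,\dots,n\}$. Testing $x_i$ costs $c_i\ge1$, and $c(T)=\sum_{i\in T}c_i$. A *sample* is a list of $m$ assignments, with repetitions allowed. Logarithms are base 2.

A *read-once formula* is a rooted tree whose leaves are distinct variables, possibly negated, and whose internal nodes are gates. The *height* of a node is the largest number of gates on a path from it down to a leaf. The *depth* of the formula is the height of its root. In an *AND/OR formula*, each gate is AND or OR and has at least two children. In a *threshold formula*, each gate is a symmetric function or a linear threshold function (LTF) with integer coefficients. We let $\Delta\ge2$ bound the number of children of any gate that are themselves gates. We assume the formula $f$ is not constant. By complementing attributes, we also assume that no leaf is negated.

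A set $T\subseteq N$ *certifies* a node $v$ on an assignment $a$ if $v$ has the same value on all assignments that agree with $a$ on $T$. Since the formula is read-once, $T$ certifies a gate exactly when the values of the children it certifies determine that gate. We say that $T$ certifies $a$ if it certifies the root on $a$.

A *strategy* tests variables until the tested set certifies the input, so it is correct on every input. A *non-adaptive* strategy follows a fixed order. For a distribution $D$, NONADAPT denotes the least expected cost of a non-adaptive strategy. In Sample-BFE, $D$ is uniform on the sample. For randomized algorithms and strategies, costs are also averaged over their coins.

Define
$$u(B)=\min_{c(T)\le B}\ \Pr_{a\sim D}[T\text{ does not certify }a].$$
Both of our algorithms use the following form of the standard doubling argument (cf. [3]).

**Lemma 1.** *Let $\alpha\ge1$. Suppose that for each power of two $B$ with $1\le B<c(N)$ we have a randomized testing procedure $P_B$ and a set $G_B$ of assignments such that:*

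1. *$\Pr_D[a\notin G_B]\le 2u(B)+1/c(N)$;*
2. *on every input, $P_B$ has expected cost at most $\alpha B$;*
3. *on every $a\in G_B$, the tests of $P_B$ certify $a$ with probability at least $3/4$.*

*Then the procedures can be combined into a strategy of expected cost at most $42\alpha\cdot$NONADAPT. If they ignore test outcomes, this strategy is a random order.*

*Proof.* Let $k^*=\lceil\log c(N)\rceil$. In stage $k=0,\dots,k^*-1$, run fresh copies of $P_1,P_2,P_4,\dots,P_{2^k}$. In stage $k^*$, test everything. Stop as soon as the input is certified. If stage $k$ is reached, its expected cost is at most $\alpha2^{k+1}$.

Let $k_a$ be the least $k$ with $a\in G_{2^k}$, or $k^*$ if there is none. Stage $k>k_a$ is reached with probability at most $4^{k_a-k}$. So the expected cost on $a$ is at most $6\alpha2^{k_a}$.

Any order costs more than $B$ with probability at least $u(B)$. Hence $\mathrm{NONADAPT}\ge\int_0^\infty u\ge\sum_{k\ge0}2^{k-1}u(2^k)$. Also $\mathrm{NONADAPT}\ge1$. Therefore
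$$\mathbb E\,2^{k_a}\le1+\sum_{k<k^*}2^k\left(2u(2^k)+\frac1{c(N)}\right)\le7\cdot\mathrm{NONADAPT}.\qquad\square$$

## 3 Results for non-adaptive strategies

### 3.1 Non-adaptive approximation for Sample-BFE of threshold formulas

We use the knapsack cover inequalities of Carr et al. [5], which Bansal et al. [3] applied to generalized min-sum set cover. Different examples need a subformula to be rounded at different scales. We therefore spread the budget evenly over the scales, in the spirit of the restart schedule of Luby et al. [17].

**Theorem 1.** *For each fixed $d\ge1$, there is a randomized polynomial-time algorithm for Sample-BFE of read-once threshold formulas of depth $d$, with arbitrary costs, that outputs an order of expected cost $O(\log^{d-1}\Delta)\cdot$NONADAPT. For a single LTF the factor is an absolute constant.*

*Proof.* Fix an example $a$ and a gate $v$ whose children have values $y_u$ on $a$. The sets $A$ of children that determine $v$ are described by at most two *requirements* $w(A)\ge W$, with nonnegative weights:

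- For an LTF $\sum t_uy_u\ge t_0$ with value 1, take $w_u=t_uy_u-\min(t_u,0)$ and $W=t_0-\sum\min(t_u,0)$. For value 0, use the complementary LTF.
- For a symmetric gate with $k$ children, let $[i,j]$ be the maximal interval of Hamming weights that contains $\sum y_u$ and on which the gate is constant. Then $A$ must contain at least $i$ ones and $k-j$ zeros.

**The linear program.** Fix $B$. There is a variable $z_i\in[0,1]$ for each leaf, and a variable $z_{a,v}\in[0,1]$ for each example and gate. For leaves, write $z_{a,i}=z_i$. We minimize $\sum_a(1-z_{a,\mathrm{root}})$ subject to $\sum c_iz_i\le B$ and
$$\sum_{u\notin A}\min\left(1,\frac{w_u}{W-w(A)}\right)z_{a,u}\ \ge\ z_{a,v}\tag{1}$$
for each requirement of $(a,v)$ and each set $A$ of children with $w(A)<W$. Any $T$ with $c(T)\le B$ gives a feasible point, in which $z_{a,v}$ indicates that $T$ certifies $v$ on $a$. So the optimum is at most the integer $mu(B)$.

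We will need (1) only for the set $A_{a,v}=\{u:z_{a,u}\ge z_{a,v}/16\}$. As in [5], run the ellipsoid method for each integer bound on the objective, separating over (1) only for these sets. Each run either proves infeasibility or finds a point that passes the check. In polynomial time we thus obtain a point of objective value at most $mu(B)$ that meets the budget and satisfies (1) for the sets $A_{a,v}$.

Let $G_B$ consist of the examples with $z_{a,\mathrm{root}}\ge1/2$. Condition 1 of Lemma 1 follows from Markov's inequality.

**Rounding.** Let $L=\lceil\log\Delta\rceil+2$. The procedure $\mathrm{Cover}(v,\theta)$ sets $\theta'=\theta/16$ and treats the children of $v$ independently.

- A leaf $i$ is tested with probability $\min(1,z_i/\theta')$.
- For a gate $u$, it calls $\mathrm{Cover}(u,\theta')$ $L$ times. Also, for each $j=1,\dots,L$, it calls $\mathrm{Cover}(u,2^{-j}\theta')$ with probability $2^{-j}$.

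Let $C_v$ be the sum of $c_iz_i$ over the leaves below $v$. By induction on the height $h$ of $v$, the expected cost is at most $16(32L)^{h-1}C_v/\theta$.

We claim that if $z_{a,v}\ge\theta$, then $\mathrm{Cover}(v,\theta)$ certifies $v$ on $a$ with probability at least $3/4$. We use induction on the height. Put $q_u=16z_{a,u}/z_{a,v}$, so that $z_{a,u}\ge q_u\theta'$ and $A=A_{a,v}=\{u:q_u\ge1\}$. All children in $A$ are certified, except with probability $\Delta4^{-L}\le1/16$.

A leaf $u\notin A$ is tested with probability at least $q_u$. A gate $u\notin A$ with $q_u\ge2^{-L}$ is certified with probability at least $3q_u/8$, by the call for which $2^{-j}\le q_u<2^{1-j}$. The remaining gates have $\sum q_u\le\Delta2^{-L}\le1/4$.

Consider a requirement that $A$ does not meet. Let $Y$ be the sum of the coefficients in (1) over the certified children outside $A$. This is a sum of independent $[0,1]$ variables, and (1) gives $\mathbb EY\ge\frac38(16-\frac14)>5.9$. Thus
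$$\Pr[Y<1]\le e\cdot\mathbb Ee^{-Y}\le e^{1-(1-1/e)\mathbb EY}<0.07.$$
If $Y\ge1$ and all of $A$ is certified, the requirement is met. The total failure probability is at most $1/16+0.14<1/4$, which proves the claim.

Finally, apply Lemma 1 with $P_B=\mathrm{Cover}(\mathrm{root},1/2)$ and $\alpha=32(32L)^{d-1}$. $\square$

### 3.2 Matching hardness for AND/OR formulas with unit costs

Logarithmic hardness at depth 2 is known, since the partition matroid instances of [13] are ANDs of ORs. We obtain a further logarithm from every additional level.

**Theorem 2.** *Consider finding a non-adaptive strategy for Sample-BFE of read-once AND/OR formulas with unit costs, with approximation measured against NONADAPT.*

*(a) For fixed $d\ge2$ and $\Delta\ge2^{16}$, achieving a factor of $\frac1{128}\left(\frac{\log\Delta}{20}\right)^{d-1}$ is NP-hard.*

*(b) Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, and fix $\epsilon>0$. No randomized quasi-polynomial algorithm achieves $O(\log^{d-1-\epsilon}n)$ at a fixed depth $d\ge2$, or $2^{\log^{1-\epsilon}n}$ at unbounded depth.*

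We first build a gadget. Its AND levels use the coupon collector effect. Its OR levels mix geometrically spaced densities, an idea also used in the hardness of unique coverage [8].

Let $F$ be a monotone formula on $k$ inputs. A *profile* is a distribution $\mu$ on sets $S\subseteq[k]$ with $F(S)=1$. Write $p_i=\Pr_\mu[i\in S]$. A *gadget* is a formula $F$ together with a random profile. For $\ell\in\mathbb R_{\ge0}^k$, draw the profile, and then put each $i$ into a set $R$ independently with probability $1-e^{-\ell_ip_i}$. Let $\Phi(\ell)=\Pr[F(R)=1]$, and let $\bar\ell$ be the mean of the $\ell_i$.

**Lemma 2.** *For integers $J\ge4$ and $h\ge1$, there is a gadget with $\Phi(\ell)\le1/2$ whenever $\bar\ell\le(J/4)^h$. Its formula is a read-once AND/OR formula of depth $h$ and fan-in at most $16^J$.*

*Proof.* Put $g=J/4$. We construct gadgets for all $h\ge0$, maintaining two properties.

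- For even $h$: if $\bar\ell\le4g^{h+1}$, then $\Phi_h(\ell)\le1-4^{-J}$.
- For odd $h$: if $\bar\ell\le2g^h$, then $\Phi_h(\ell)\le4^{-J-1}$.

For $h=0$, take a single input with $p_1=1$. The property holds because $e^{-J}\ge4^{-J}$.

For odd $h$, take the AND of $2\cdot8^J$ copies of the previous gadget. Draw their profiles independently and form the product. If $\bar\ell\le2g^h$, then at least half of the copies have mean at most $4g^h$. Hence
$$\Phi_h(\ell)\le(1-4^{-J})^{8^J}\le e^{-2^J}\le4^{-J-1}.$$
This also proves the lemma for odd $h$.

For even $h\ge2$, take the OR of $2\cdot4^J$ copies. Choose $j$ uniformly from $\{J+1,\dots,2J\}$, and choose a uniformly random set $I$ of $2^j$ copies. Draw a profile for each copy in $I$, and let $\mu$ be their uniform mixture. Copies outside $I$ are false on $R$. A copy in $I$ whose part of $\ell$ is $\ell'$ is true with probability $\Phi_{h-1}(2^{-j}\ell')$.

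Call a copy *$j$-rich* if its mean exceeds $2^j\cdot2g^{h-1}$, and let $\nu_j$ be the fraction of $j$-rich copies. Summing a geometric series for each copy gives
$$\sum_j2^j\nu_j\le\bar\ell/g^{h-1}.\tag{2}$$
If $I$ contains no $j$-rich copy, the OR is true with probability at most $4^J\cdot4^{-J-1}=1/4$.

If $\bar\ell\le g^h$, then by (2), $I$ contains a $j$-rich copy with probability at most $g/J=1/4$. So $\Phi_h(\ell)\le1/2$, as the lemma requires.

If $\bar\ell\le4g^{h+1}$, then by (2) some $j$ has $2^j\nu_j\le J/4$, and in particular $\nu_j\le1/4$. Since $I$ contains at most half of the copies, for this $j$ it avoids the rich ones with probability at least
$$(1-2\nu_j)^{2^j}\ge4^{-2\nu_j2^j}\ge2^{-J}.$$
Thus $1-\Phi_h(\ell)\ge\frac1J\cdot2^{-J}\cdot\frac34\ge4^{-J}$. $\square$

We reduce from Label Cover. An instance is a biregular bipartite graph on $U\cup W$, with a map $\pi_{uw}$ from the labels of $u$ to the labels of $w$ on each edge. A labeling satisfies the edge if this map sends the label of $u$ to the label of $w$. By [1, 20, 11], for $0<\zeta\le1/2$, 3SAT on inputs of size $M$ reduces in time $M^{O(\log(1/\zeta))}$ to instances whose degrees and alphabet sizes are $\mathrm{poly}(1/\zeta)$. In the YES case, some labeling satisfies every edge. In the NO case, none satisfies more than a $\zeta$ fraction. Our use of pairs of edges follows set cover reductions [18, 11].

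*Proof of Theorem 2.* Take the gadget $F$ of depth $d-1$, with $k$ inputs. Let $\Gamma=(J/4)^{d-1}$ and $\zeta=1/(16k^4\Gamma^2)$. To form $f$, replace input $i$ of $F$ by the OR of a block of variables. The block contains a variable $x_{i,u,t}$ for each $u\in U$ and each label $t$ of $u$. It also contains $\lceil\Gamma k|U|\rceil$ padding variables.

Generate a random example as follows.

1. Draw a profile $\mu$ and a uniform $w\in W$.
2. For each *slot* $(i,b)\in[k]\times\{0,1\}$, draw an independent uniform neighbor $u_{i,b}$ of $w$.
3. For each label $s$ of $w$, independently draw $S_s\sim\mu$ and fair bits $b_{1,s},\dots,b_{k,s}$.
4. For each slot $(i,b)$ and each label $t$ of $u=u_{i,b}$, let $s=\pi_{uw}(t)$. Set $x_{i,u,t}=1$ if $i\in S_s$ and $b_{i,s}=b$. All variables not set to 1 are 0.

**YES case.** Let $T$ consist of the $k|U|$ variables that match the satisfying labeling. If $s$ is the label of $w$, then $T$ contains a 1 in every block $i\in S_s$. So $T$ certifies every example.

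**NO case.** Fix $T$ with $|T|\le\Gamma k|U|/16$. Because of the padding, $T$ contains no whole block, so it can only certify the value 1. The *list* of slot $(i,b)$ is $\{t:x_{i,u_{i,b},t}\in T\}$. Let $\ell_i$ be the total size of the two lists of block $i$. By biregularity $\mathbb E\bar\ell\le\Gamma/8$. So $\bar\ell\le\Gamma$ except with probability $1/8$, and then every list has size at most $k\Gamma$.

Say that two slots *collide* if their lists have size at most $k\Gamma$ and the projections of these lists to $w$ intersect. Two given slots collide with probability at most $(k\Gamma)^2\zeta$. To see this, label each $u$ at random from the list it would have in the first slot. Label each $w$ by picking a random neighbor and projecting a random element of the list that neighbor would have in the second slot. The expected fraction of satisfied edges is at least the collision probability divided by $(k\Gamma)^2$. There are fewer than $2k^2$ pairs of slots, so some pair collides with probability at most $1/8$.

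Now fix $w$ and its chosen neighbors, with $\bar\ell\le\Gamma$ and no collision. These choices are independent of $\mu$. Distinct slots involve disjoint sets of labels $s$. So, given $\mu$, the events "$T$ contains no 1 in block $i$" are independent, with probabilities at least $(1-p_i/2)^{\ell_i}\ge e^{-\ell_ip_i}$. By monotonicity, $T$ certifies the example with conditional probability at most $\Phi(\ell)\le1/2$. Overall, it does so with probability at most $3/4$.

**The sample.** For constant $d$ and $J$, list all outcomes of the generating process with the appropriate multiplicities. This sample has polynomial size. Otherwise draw $64n$ examples. By Hoeffding's inequality, except with probability $2^ne^{-2n}$, no set $T$ as in the NO case certifies more than $7/8$ of them. Thus NONADAPT is at most $k|U|$ in the YES case and exceeds $\Gamma k|U|/128$ in the NO case.

For (a), take $J=\lfloor(\log\Delta)/4\rfloor\ge(\log\Delta)/5$. For (b), note that $\log n=O(dJ\log M)$, and let $C$ be a large constant. At fixed depth, $J=\lceil\log^CM\rceil$ gives $\Gamma=\Omega((\log n)^{(d-1)C/(C+1)})$. At unbounded depth, $J=8$ and $d=\lceil\log^CM\rceil$ give $\log\Gamma=\Omega((\log n)^{C/(C+1)})$. Both reductions take quasi-polynomial time. $\square$

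## 4 Results for adaptive strategies learned from a sample

Now $D$ is unknown, and the sample consists of independent draws from it. Theorem 2 applies to any learner that outputs an order, because $D$ may be uniform on a hard sample. We keep the benchmark, but let the learner output an adaptive strategy.

### 4.1 Adaptive approximation for AND/OR formulas when the depth is constant

**Theorem 3.** *Fix $d$. There is a learning algorithm that takes a read-once AND/OR formula of depth $d$, integer costs in $[1,\kappa]$, an integer $r\ge1$, a parameter $\delta\in(0,1/2)$, and examples from an arbitrary distribution $D$. It uses $(n\kappa)^{O((r+2)^d)}\,\mathrm{polylog}(1/\delta)$ time and examples. With probability at least $1-\delta$, it outputs a randomized adaptive strategy, correct on every input, whose expected cost under $D$ is*
$$O\big((\log n)^{2d/r}\big)\cdot\mathrm{NONADAPT}.$$
*The hidden constants depend only on $d$. In particular, for $\kappa=\mathrm{poly}(n)$ the factor is $O(\log^\epsilon n)$ in polynomial time, for any fixed $\epsilon>0$. It is $O(1)$ in time $n^{O((\log\log n)^d)}$.*

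We fit to the sample a Sherali–Adams relaxation [22] of the best set $T$ of cost at most $B$. Conditioning a lifted relaxation down a tree is a known rounding method; see Rothvoß [21]. Here the conditioning takes place at prediction time and is driven by test outcomes.

The main step is at an AND gate. The strategy either certifies all the children cheaply or finds a child on which it rarely succeeds. If a few retries of that child do succeed, it conditions the relaxation on the choices that led to the success, and starts over. Restarts are rare enough that their cost is a convergent geometric series. Yet each permitted restart improves the guarantee by a fixed multiple, so a few of them cancel the logarithmic losses.

We assume that $n$ is large in terms of $d$. For bounded $n$, testing in order of increasing cost is an $n$-approximation. Fix a budget $B$. We describe a procedure for positive inputs. Negative inputs are handled by exchanging AND with OR, and 0 with 1.

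**The relaxation.** Give each node $v$ a variable $b_v$, standing for the cost of the part of $T$ below $v$. Its domain is $\{0,c_i\}$ for a leaf $i$ and $\{0,\dots,B\}$ for a gate. Let $\lambda=(r+2)^d$. A *state* $\sigma$ assigns values to at most $\lambda$ of these variables. Write $\sigma[v=b]$ for its extension by $b_v=b$. Any quantity indexed by an inconsistent extension is 0.

A *model* is a nonnegative vector $y$, indexed by states, with $y_\emptyset=1$ and the following properties for $|\sigma|<\lambda$:
$$\sum_by_{\sigma[v=b]}=y_\sigma\quad\text{for every node }v,$$
$$\sum_{u\text{ child of }v}\ \sum_bb\,y_{\sigma[u=b]}=\sigma(v)\,y_\sigma\quad\text{for every gate }v\text{ assigned by }\sigma.$$
For $y_\sigma>0$, put $\beta_u(\sigma)=\sum_bb\,y_{\sigma[u=b]}/y_\sigma$. The second property says that the values $\beta_u(\sigma)$ of the children of $v$ sum to $\sigma(v)$.

A *witness flow* for an input $a$ is a vector $z$ such that, for all nodes $v$ and states $\sigma$:

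- $0\le z_{v,\sigma}\le y_\sigma$;
- $\sum_bz_{v,\sigma[v'=b]}=z_{v,\sigma}$ for every node $v'$, if $|\sigma|<\lambda$;
- if $v$ is an AND gate, then $z_{u,\sigma}=z_{v,\sigma}$ for each child $u$;
- if $v$ is an OR gate, then $\sum_uz_{u,\sigma}=z_{v,\sigma}$, summing over its children;
- if $v$ is a leaf $i$, then $z_{i,\sigma}=0$ whenever $a_i=0$ or $\sigma(i)=0$.

Let $\mathrm{val}_a(y)$ be the maximum of $z_{\mathrm{root},\emptyset}$ over witness flows.

Every $T$ with $c(T)\le B$ gives a model, in which $y_\sigma$ indicates that $\sigma$ agrees with $T$. If $T$ certifies a positive input $a$, then $\mathrm{val}_a(y)=1$. Indeed, there is a subtree that contains the root, all children of its AND gates and one child of each of its OR gates, and whose leaves lie in $T$ and equal 1 in $a$. Put $z_{v,\sigma}=y_\sigma$ on this subtree and 0 elsewhere.

**The testing procedure.** Fix a model $y$. Set
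$$J=\lceil\log(16(12n^2)^d)\rceil,\quad L=\lceil\ln(8n)\rceil,\quad\Lambda=128L(J+1),\quad K=\lceil8\Lambda^{1/r}\rceil.$$
Then $K=O((\log n)^{2/r})$ and $8\le K\le n$.

A call $\mathrm{Try}(v,\sigma)$ either *fails*, or *succeeds* and returns a state extending $\sigma$. Every call uses fresh coins. We charge for every test, even a repeated one.

1. With probability $2^{-J}$, return $\sigma$ at once. We call this a *bluff*. It serves only to keep success probabilities away from 0.
2. Draw $b$ with probability $y_{\sigma[v=b]}/y_\sigma$, and replace $\sigma$ by $\sigma[v=b]$.
3. If $v$ is a leaf $i$, fail if $b=0$. Otherwise test $x_i$. Return $\sigma$ if the outcome is 1, and fail if it is 0.
4. If $v$ is an OR gate, call $\mathrm{Try}(u,\sigma)$ twice for each child $u$, stopping at the first success. If that call returns $\sigma'$, return $\sigma$ or $\sigma'$ with probability $1/2$ each. Fail if all the calls fail.
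5. If $v$ is an AND gate, run $\mathrm{And}_r(\sigma)$.

It remains to define $\mathrm{And}_\rho$ for a gate with $t$ children. For $\rho\ge1$, let $w_u=\frac12(\beta_u(\sigma)/b+1/t)$, or $w_u=1/t$ if $b=0$. Then $\sum w_u=1$, $w_u\ge1/(2t)$ and $\beta_u(\sigma)\le2bw_u$. The procedure $\mathrm{And}_\rho(\sigma)$ has two steps.

- *Sweep.* Draw a deadline $\tau$ uniformly from $[0,4K]$. Go through the children in order, repeating $\mathrm{Try}(u,\sigma)$ until it succeeds. Each call on $u$ advances a clock by $w_u$. If the next call would take the clock past $\tau$, stop without making it and *blame* its child. If all children succeed first, return $\sigma$.
- *Retry.* Call $\mathrm{Try}(u,\sigma)$ up to $K$ more times on the blamed child. At the first success, with returned state $\sigma'$, continue with $\mathrm{And}_{\rho-1}(\sigma')$. Fail if there is no success.

The procedure $\mathrm{And}_0(\sigma)$ is as follows.

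- Draw $j$ uniformly from $\{0,\dots,J\}$. With probability $1-2^{-j}/L$, fail.
- Call $\mathrm{Try}(u,\sigma)$ exactly $L2^j$ times for each child. Fail if some child never succeeds.
- Select a child with the fewest successes, and call $\mathrm{Try}(u,\sigma)$ on it up to $2^j$ more times. Return the first state obtained, or fail if there is none.

The procedure uses only $y$ and the test outcomes. Witness flows appear only in its analysis. If $\mathrm{Try}(v,\sigma)$ succeeds and no bluff occurs within it, then its tests certify that $v=1$.

A call at height $h$ enlarges the state by at most $(r+2)^h$ variables at any point, since $1+(r+1)(r+2)^{h-1}\le(r+2)^h$. So all states that arise from $\mathrm{Try}(\mathrm{root},\emptyset)$ are within the size limit, and every call starts from a state of size less than $\lambda$. All these states have $y_\sigma>0$.

Fix any input $a$ and any witness flow $z$ for it; the zero flow is always allowed. Put $\phi_v(\sigma)=z_{v,\sigma}/y_\sigma\in[0,1]$. The *payoff* of a procedure at $v$ is $\phi_v(\sigma')$ if it returns $\sigma'$, and 0 if it fails.

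**Lemma 3.** *Let $v$ have height $h$, and let $y_\sigma>0$ and $|\sigma|\le\lambda-(r+2)^h$. In expectation, $\mathrm{Try}(v,\sigma)$ has payoff at least $\phi_v(\sigma)/2$, costs at most $(12K)^h\beta_v(\sigma)$, and makes at most $12Kn$ calls on the children of $v$.*

*Proof.* We use induction on $h$. A bluff is free and has payoff $\phi_v(\sigma)$, so we may assume that this call does not bluff. Step 2 preserves $\phi_v$ in expectation, and $\mathbb Eb=\beta_v(\sigma)$. So let $\sigma$ now be the state after Step 2. It suffices to prove the bounds for the remaining steps, with $b$ in place of $\beta_v(\sigma)$.

At a leaf the cost is $b$. The payoff is $\phi_v(\sigma)$, because $\phi_v(\sigma)=0$ whenever the call fails. For gates, let $\alpha=(12K)^{h-1}$.

**OR gates.** There are at most $2n$ calls, of total expected cost at most $2\alpha b$. Let $p$ be the probability that all of them fail. Each call is reached with probability at least $p$, and $\phi_v\ge\phi_u$ for each child $u$. Hence the expected payoff is at least
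$$\frac12(1-p)\,\phi_v(\sigma)+\frac12\,p\sum_u2\cdot\frac{\phi_u(\sigma)}2=\frac{\phi_v(\sigma)}2.$$

**AND gates.** Here $\phi_u=\phi_v=:\phi$ for all children $u$. Let
$$\gamma_\rho=\min\left(\frac12,\ \frac{(K/8)^\rho}{2\Lambda}\right).$$
We show by induction on $\rho$ that, from any state $\sigma$ at which it can be called, $\mathrm{And}_\rho(\sigma)$ has expected payoff at least $\gamma_\rho\phi(\sigma)$. We also show that in expectation it costs at most $12K\alpha b$ and makes at most $12Kt$ calls on children. All these states assign the same value $b$ to $v$. Since $\gamma_r=1/2$, this proves the lemma.

Let $q_u\ge2^{-J}$ be the probability that $\mathrm{Try}(u,\sigma)$ succeeds on $a$. If we make up to $s$ such calls and keep the first state returned, the expected payoff is at least
$$\frac{\phi(\sigma)}2\sum_{i=0}^{s-1}(1-q_u)^i.\tag{3}$$

*Case $\rho=0$.* The expected cost is at most $2\alpha b$, and the expected number of calls is at most $t+1$. Take the $j\in\{0,\dots,J\}$ with $2^{-j}\le\min_uq_u<2^{1-j}$. Suppose this $j$ is drawn and the calls are made. Each of the following events then has probability at most $1/8$.

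- Some child never succeeds. The probability is at most $te^{-L}$.
- A fixed child that minimizes $q_u$ has more than $16L$ successes. This follows from Markov's inequality.
- Some child with $q_u\ge32\cdot2^{-j}$ has at most $16L$ successes. By the Chernoff bound, the probability is at most $te^{-4L}$.

If none occurs, the selected child has $2^{-j}\le q_u<32\cdot2^{-j}$. For $s=2^j$, the sum in (3) is then $(1-(1-q_u)^{s})/q_u\ge2^j/64$. So the expected payoff is at least
$$\frac1{J+1}\cdot\frac{2^{-j}}L\cdot\frac12\cdot\frac{2^j\phi(\sigma)}{128}=\gamma_0\,\phi(\sigma).$$

*Case $\rho\ge1$.* Imagine running the sweep without a deadline. The clock time spent on $u$ is an interval of expected length $w_u/q_u$, and $u$ is blamed only if $\tau$ falls in it. Thus
$$\Pr[u\text{ is blamed}]\le\frac{w_u}{4Kq_u}.\tag{4}$$
The retry on $u$ succeeds with probability at most $Kq_u$. By (4), $\mathrm{And}_{\rho-1}$ is therefore entered with probability at most $1/4$.

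A call on $u$ has expected cost at most $2\alpha bw_u$, and the decision to make it precedes its coin tosses. So the sweep has expected cost at most $8K\alpha b$. The retry adds at most $K\alpha b$. The total is at most $9K\alpha b+\frac14\cdot12K\alpha b=12K\alpha b$. Likewise, the expected number of calls is at most $8Kt+K+\frac14\cdot12Kt\le12Kt$.

By (4), a child with $q_u>1/(2K)$ is blamed with probability at most $1/2$. So with probability at least $1/2$, either the sweep finishes or it blames a child with $q_u\le1/(2K)$. In the first case the payoff is $\phi(\sigma)$. In the second case (3) is at least $K\phi(\sigma)/4$ for $s=K$, so the final expected payoff is at least $\gamma_{\rho-1}K\phi(\sigma)/4$. Altogether, the expected payoff is at least
$$\tfrac12\min(1,K\gamma_{\rho-1}/4)\,\phi(\sigma)\ge\gamma_\rho\,\phi(\sigma).\qquad\square$$

*Proof of Theorem 3.* Define the loss of $y$ on $a$ to be $1-\mathrm{val}_a(y)$ if $f(a)=1$, and 0 otherwise. The learner finds a model of least average loss on the sample. This is a single linear program, with one witness flow for each positive example. Each flow has $H=(n\kappa)^{O(\lambda)}$ variables, and $y$ has at most $H$ coordinates.

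**Generalization.** The program defining $\mathrm{val}_a(y)$ is feasible and bounded for every $y$ in the unit cube. Its matrix has entries in $\{0,\pm1\}$, and $y$ appears only on the right-hand side. By [7], changing the right-hand side by $\eta$ in maximum norm moves some optimal solution by at most $H\eta$ times the largest absolute subdeterminant. So the loss is $(H\cdot H!)$-Lipschitz in $y$.

Put $\xi=1/(8c(N))$, and take a grid of mesh $\xi/(4H\cdot H!)$ in the cube. The logarithm of its size is $\mathrm{poly}(H)$. Apply Hoeffding's inequality and a union bound over the grid, the budgets and the two labels. With $\mathrm{poly}(H)\log(1/\delta)$ examples, with probability at least $1-\delta$, every model has empirical loss within $\xi$ of its true loss. Assume that this holds.

Let $T$ attain $u(B)$. The true loss of its model is at most $\Pr_D[f(a)=1\text{ and }T\text{ does not certify }a]$, and likewise for negative inputs. So the true losses of the two learned models sum to at most $u(B)+4\xi$. Let $G_B$ consist of the inputs $a$ with $\mathrm{val}_a(y)\ge1/2$, where $y$ is the model learned for the label $f(a)$. By Markov's inequality,
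$$\Pr_D[a\notin G_B]\le2u(B)+8\xi=2u(B)+1/c(N).$$

**Prediction.** Let $a\in G_B$. Apply Lemma 3 with an optimal witness flow for $a$. Payoffs are at most 1, so $\mathrm{Try}(\mathrm{root},\emptyset)$ succeeds with probability at least $1/4$. The expected total number of calls is at most $2(12n^2)^d$. Hence a bluff occurs with probability at most $2^{-J}\cdot2(12n^2)^d\le1/8$, and the run certifies $a$ with probability at least $1/8$.

Let $P_B$ consist of 11 independent runs for each of the two labels. It certifies each $a\in G_B$ with probability at least $1-(7/8)^{11}>3/4$. Since $\beta_{\mathrm{root}}(\emptyset)\le B$, its expected cost on every input is at most $22(12K)^dB$. Lemma 1 now gives the factor $O(K^d)=O((\log n)^{2d/r})$. The strategy runs in expected time polynomial in $n$ and the size of the stored models.

For the two special cases, take $r=\lceil2d/\epsilon\rceil$ and $r=\lceil\log\log n\rceil$. $\square$

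### 4.2 Hardness of learning with a majority gate

Theorem 3 does not extend to all the formulas of Theorem 1. We modify the reduction of [13] by adding all-zero blocks, which a strategy cannot distinguish from blocks where it has been unlucky.

**Theorem 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner outputs, with probability at least $2/3$, a polynomial-time strategy of expected cost $o(\log n)\cdot$NONADAPT for every read-once majority of ORs with unit costs and every distribution.*

*Proof.* For set cover instances with at most $M$ elements and $M$ sets, it is NP-hard to distinguish those with a cover of size $k$ from those with no cover of size at most $gk$, where $g=\Omega(\log M)$ [10].

Create $t=2M^2$ blocks, each with one variable per set. Let $f=1$ if at least $t/2$ blocks contain a 1. Under the distribution $D'$, each block is independently *live* with probability $1/2$. A live block is the incidence vector of an independent uniform element, and the other blocks are all 0. Let $D$ be $D'$ conditioned on having exactly $t/2$ live blocks. This event has probability at least $1/(t+1)$.

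If there is a cover of size $k$, then $\mathrm{NONADAPT}\le tk$.

Otherwise, run any deterministic strategy under $D'$ for at most $tgk/4$ tests. Suppose it finds a 1 in exactly $t/2$ blocks. Then at least $t/4$ other blocks have received at most $gk$ tests. In each of them, the tested sets miss some element. Given the outcomes, these blocks are independent, and each is live with probability at least $1/(M+1)$. So under $D$, the strategy finishes within this many tests with probability at most $(t+1)e^{-t/(4M+4)}$, which is below $1/2$ for large $M$. Thus every strategy, randomized or not, has expected cost at least $tgk/8$.

We have $n\le2M^3$, and $D$ can be sampled efficiently. Running the learner and estimating the cost of its output by simulation therefore distinguishes the two cases. $\square$

## 5 Open Problems

We do not know whether the constant factor in Theorem 3 can be reached in polynomial time, or whether the factor must grow exponentially with the depth. For threshold formulas of depth $d\ge3$, the best factor achievable by an adaptive learner is open. We have not optimized the constant for a single LTF, and it would be interesting to know whether it exceeds the value 4 for k-of-n formulas. Finally, one could seek a stronger benchmark that is still learnable. A natural candidate is the best fixed order that skips tests below gates whose values are already known.
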